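# Peaceman–Rachford splitting with a moving proximal center: convergence without smoothness, and the sharp last-iterate rate $t^{-1/4}$ for Lipschitz convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han and Yuan modified the Peaceman–Rachford splitting method for minimizing $f+g$ by adding a proximal term to the subproblem of $g$, which they assumed to be smooth. We ask what the modified method does when $g$ is not smooth. Its iterates can then oscillate forever. Nevertheless, for closed proper convex functions with a saddle point and for all positive parameters, the output $y^t$ of the proximal subproblem converges to a minimizer (weakly, in a Hilbert space). The analogous statement holds for two maximal monotone operators whose sum has a zero. If $f$ is Lipschitz continuous, the objective error at $y^t$ is $O(t^{-1/4})$. For every fixed choice of the parameters, Lipschitz instances of dimension $O(\sqrt t)$ show that this order is sharp. In contrast, the midpoint of two consecutive iterates has error $O(t^{-1/2})$.

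**Key words:** Peaceman–Rachford splitting method, proximal term, nonsmooth convex optimization, maximal monotone operator, last iterate, lower bound.

## 1 Introduction

We study the convex minimization model

$$\min_{x\in\mathcal H}\ F(x):=f(x)+g(x), \tag{1.1}$$

where $\mathcal H$ is a real Hilbert space and $f,g:\mathcal H\to(-\infty,+\infty]$ are closed, proper and convex. Neither function is assumed to be smooth or strongly convex. A typical instance is basis pursuit, in which $f$ is the $l_1$ norm and $g$ is the indicator function of an affine subspace.

Writing (1.1) as $\min\{f(x)+g(y):x=y\}$ leads to the Lagrangian and the augmented Lagrangian

$$\mathcal L(x,y,\lambda)=f(x)+g(y)-\langle\lambda,x-y\rangle,\qquad \mathcal L_\mu(x,y,\lambda)=\mathcal L(x,y,\lambda)+\frac1{2\mu}\|x-y\|^2,$$

with $\mu>0$. We assume throughout that $\mathcal L$ has a saddle point $(\hat x,\hat x,\hat\lambda)$, that is,

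$$\hat\lambda\in\partial f(\hat x),\qquad-\hat\lambda\in\partial g(\hat x), \tag{1.2}$$

and we write $F^*=F(\hat x)$. Our subject is the scheme

$$\begin{cases}x^{k+1}=\arg\min_x\mathcal L_\mu(x,y^k,\lambda^k),\\[2pt] \lambda^{k+\frac12}=\lambda^k-\frac1\mu(x^{k+1}-y^k),\\[2pt] y^{k+1}=\arg\min_y\big\{\mathcal L_\mu(x^{k+1},y,\lambda^{k+\frac12})+\frac\beta2\|y-y^k\|^2\big\},\\[2pt] \lambda^{k+1}=\lambda^{k+\frac12}-\frac1\mu(x^{k+1}-y^{k+1}).\end{cases} \tag{1.3}$$

For $\beta=0$ this is the Peaceman–Rachford splitting method (PRSM) [15, 18]. For $\beta>0$ it is the modified PRSM with a moving proximal center of Han and Yuan [11]. They assumed that $\nabla g$ is Lipschitz continuous, and introduced $\beta$ so that $\mu$ could be chosen without knowing the Lipschitz constant. This raises a question: does the scheme need that constant to exist at all?

The literature gives little reason to expect convergence without it. PRSM is only nonexpansive, and its iterates are usually shown to converge under an extra assumption such as strong monotonicity [15, 17]. The standard remedy is to shorten a multiplier step. He et al. [12] shorten both steps. Gu, Jiang and Han [10] allow proximal terms, but still require the first step to be shortened.

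With full multiplier steps, the general results known to us concern averages. The scheme (1.3) is a proximal generalized alternating direction method of multipliers (ADMM) with relaxation factor $2$. For that family, Adona, Gonçalves and Melo [1] prove an ergodic $O(1/t)$ bound for factors in $(0,2]$, whereas their pointwise bound requires a factor below $2$. Chen et al. [6] prove convergence of the averages for a different proximal extension of PRSM.

Last-iterate rates are available for the Douglas–Rachford method and its relaxations with factor below $2$. Davis and Yin [8] obtain the objective rate $o(t^{-1/2})$ when one function is Lipschitz continuous. For the Douglas–Rachford method with one smooth function and a suitably bounded step size, the rate improves to $O(1/t)$ [9, 16].

We prove the following results for every fixed $\mu>0$ and $\beta>0$.

1. The pair $(y^k,\lambda^{k+\frac12})$ converges weakly to a solution of (1.2), although $x^k$ and $\lambda^k$ may diverge. The convergence of $y^k$ extends to any two maximal monotone operators whose sum has a zero (Section 3).
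2. If $f$ is Lipschitz continuous, then $F(y^t)-F^*=O(t^{-1/4})$, and the error at $\frac12(y^t+y^{t+1})$ is $O(t^{-1/2})$. The constants are explicit and independent of the dimension (Section 4).
3. The exponent $1/4$ cannot be improved in a dimension-free bound, even if both functions are Lipschitz continuous. This remains true for smooth $g$ if the bound may not depend on the Lipschitz constant of $\nabla g$ (Section 5).

Thus one proximal term makes PRSM solve general convex problems, and the resulting last-iterate exponent is half that of the Douglas–Rachford method.

The usual nonergodic analysis [8, 13] shows that the difference of consecutive iterates tends to zero. This is false for the pair $(y^k,\lambda^k)$ in (1.3), so we compare iterates that are two steps apart. For the lower bound, we store an oscillation of period two in the multiplier and release it into $y^k$ during the last $O(\sqrt t)$ iterations. Section 2 collects the basic identities, and Section 6 concludes.

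## 2 Preliminaries

Put $b:=\beta\mu$ and

$$R^2:=\|(y^0-\hat x)+\mu(\lambda^0-\hat\lambda)\|^2+2b\|y^0-\hat x\|^2 .$$

Replacing $(f,g,\lambda,\beta,\mu)$ by $(\mu f,\mu g,\mu\lambda,b,1)$ leaves $x^k$, $y^k$ and $R$ unchanged. We therefore take $\mu=1$ in all lemmas and proofs.

Let $A=\partial f$, $B=\partial g$, and

$$a^{k+1}:=\lambda^{k+\frac12},\qquad z^k:=y^k+\lambda^k,\qquad\Delta^k:=y^{k+1}-y^k,\qquad d^k:=a^{k+1}-a^k .$$

By the optimality conditions of the two subproblems, (1.3) is equivalent to

$$\begin{aligned}x^{k+1}+a^{k+1}&=y^k+\lambda^k,& a^{k+1}&\in Ax^{k+1},\\ x^{k+1}-a^{k+1}&=y^{k+1}-\lambda^{k+1},&\qquad c^{k+1}&:=-\lambda^{k+1}-b\Delta^k\in By^{k+1}.\end{aligned} \tag{2.1}$$

The two equations on the left can also be written as

$$x^{k+1}=\tfrac12(y^k+y^{k+1})+\tfrac12(\lambda^k-\lambda^{k+1}),\qquad a^{k+1}=\tfrac12(\lambda^k+\lambda^{k+1})-\tfrac12\Delta^k. \tag{2.2}$$

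For arbitrary maximal monotone operators $A$ and $B$, the system (2.1) determines the next iterate uniquely:

$$x^{k+1}=(I+A)^{-1}z^k,\qquad y^{k+1}=((1+b)I+B)^{-1}(x^{k+1}-a^{k+1}+by^k).$$

It thus defines a map $T:w^k\mapsto w^{k+1}$, where $w^k:=(y^k,\lambda^k)$. By (2.2), the fixed points of $T$ are the pairs $(y,\lambda)$ with $\lambda\in Ay$ and $-\lambda\in By$.

As in [11], we use the norm

$$\|(y,\lambda)\|_H^2:=\|y+\lambda\|^2+2b\|y\|^2 .$$

Since $b>0$, it is a Hilbert norm equivalent to the product norm. The following identity is the exact form of the contraction estimate in [11, Section 5].

**Lemma 2.1.** *Let $A$ and $B$ be maximal monotone, and let $\delta$ denote the difference of corresponding quantities along two sequences generated by (2.1). Then*

$$\|\delta w^k\|_H^2-\|\delta w^{k+1}\|_H^2=4\langle\delta x^{k+1},\delta a^{k+1}\rangle+4\langle\delta y^{k+1},\delta c^{k+1}\rangle+2b\|\delta\Delta^k\|^2. \tag{2.3}$$

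*In particular, $T$ is nonexpansive in $\|\cdot\|_H$.*

*Proof.* The equations in (2.1) give

$$\begin{aligned}\|\delta z^k\|^2&=\|\delta y^{k+1}-\delta\lambda^{k+1}\|^2+4\langle\delta x^{k+1},\delta a^{k+1}\rangle\\&=\|\delta z^{k+1}\|^2-4\langle\delta y^{k+1},\delta\lambda^{k+1}\rangle+4\langle\delta x^{k+1},\delta a^{k+1}\rangle .\end{aligned}$$

Substitute $-\delta\lambda^{k+1}=\delta c^{k+1}+b\,\delta\Delta^k$ and use

$$2\langle\delta y^{k+1},\delta\Delta^k\rangle=\|\delta y^{k+1}\|^2-\|\delta y^k\|^2+\|\delta\Delta^k\|^2 .$$

This proves (2.3). Its two inner products are nonnegative by monotonicity. □

For the model (1.1), it is convenient to *center* the problem. We replace $f$ and $g$ by

$$f(\hat x+\cdot)-f(\hat x)-\langle\hat\lambda,\cdot\rangle\qquad\text{and}\qquad g(\hat x+\cdot)-g(\hat x)+\langle\hat\lambda,\cdot\rangle,$$

and translate the iterates accordingly. Then $f,g\ge0$, $f(0)=g(0)=0$ and $R=\|w^0\|_H$. The centered value of $f(x)+g(y)$ equals the original value of $\mathcal L(x,y,\hat\lambda)-F^*$.

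In the centered problem, convexity gives $f(x^k)\le\langle x^k,a^k\rangle$ and $g(y^k)\le\langle y^k,c^k\rangle$. Comparing with the zero sequence in (2.3), we obtain

$$4f(x^{k+1})+4g(y^{k+1})+2b\|\Delta^k\|^2\le\|w^k\|_H^2-\|w^{k+1}\|_H^2. \tag{2.4}$$

Hence $\|z^k\|\le\|w^k\|_H\le R$. For $k\ge1$ we also have $\|y^k-\lambda^k\|=\|x^k-a^k\|\le\|x^k+a^k\|\le R$. Consequently,

$$\sum_{k\ge0}\|\Delta^k\|^2\le\frac{R^2}{2b},\qquad\quad\|y^k\|\le R,\quad\|a^k\|\le R\quad(k\ge1). \tag{2.5}$$

## 3 Global convergence

We begin with two examples in $\mathcal H=\mathbb R$, with $\mu=1$, which show what can be expected.

**Example 3.1.** Let $f=0$, $g=|\cdot|$, $\beta>0$ and $(y^0,\lambda^0)=(0,1)$. Then $y^k=0$ and $x^{k+1}=\lambda^k=(-1)^k$. Thus $x^k$ and $\lambda^k$ need not converge, and $x^k-y^k$ need not tend to zero.

**Example 3.2.** Let $f=|\cdot|$, $g=0$, $\beta=0$ and $(y^0,\lambda^0)=(1,0)$. Then $x^{k+1}=\lambda^k=0$ and $y^k=(-1)^k$. Thus $\beta>0$ is needed for the convergence of $y^k$, even if $g$ is smooth. In particular, the convergence assertion for $\beta=0$ in [11, Theorem 3.1] requires an additional hypothesis. We do not use that assertion.

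The first lemma is a form of Baillon's nonlinear ergodic theorem [2]. Its version for moving windows, and the idea of passing from averages to iterates through asymptotic regularity, go back to Bruck [5]. We will apply this idea to a single component of $w^k$.

**Lemma 3.1.** *Suppose that $T$ has a fixed point, and let $m_k\to\infty$ be positive integers. Then $v^k:=\frac1{m_k}\sum_{i=k}^{k+m_k-1}w^i$ converges weakly to a fixed point of $T$.*

*Proof.* All norms and inner products in this proof are those of $\|\cdot\|_H$. The sequences $w^k$, $v^k$ and $Tv^k$ are bounded. For $v=v^k$, nonexpansiveness gives

$$\|w^{i+1}-Tv\|^2\le\|w^i-v\|^2=\|w^i-Tv\|^2+2\langle w^i-Tv,Tv-v\rangle+\|Tv-v\|^2 .$$

Summing over $k\le i<k+m_k$ yields $m_k\|Tv^k-v^k\|^2\le\|w^k-Tv^k\|^2$. Hence $Tv^k-v^k\to0$. By the demiclosedness principle for nonexpansive maps [4], every weak cluster point of $v^k$ is a fixed point.

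Let $p$ and $q$ be two such cluster points. The sequences $\|w^k-p\|$ and $\|w^k-q\|$ are nonincreasing, so $\langle w^k,p-q\rangle$ converges. Then $\langle v^k,p-q\rangle$ converges too. Therefore $\langle p,p-q\rangle=\langle q,p-q\rangle$, and $p=q$. □

The second lemma uses that $A$ and $B$ are subdifferentials. Its proof rests on a Lagrangian corrected by a multiple of $\|x^k-y^k\|^2$. A merit function of this kind was used for nonconvex PRSM in [14].

**Lemma 3.2.** *For the model (1.1) under (1.2),*

$$\sum_{k\ge1}\|d^k\|^2\le\Big(6+\frac1{2b}\Big)R^2 .$$

*Proof.* Center the problem and define, for $k\ge1$,

$$\Psi_k:=\|x^k-y^k+a^k\|^2-\|a^k\|^2-2f(x^k)-2g(y^k).$$

Fix $k\ge1$ and abbreviate $a=a^k$, $d=d^k$, $\Delta=\Delta^k$ and $q=x^k-y^k$. By (2.1), $\lambda^k=a-q$ and

$$x^{k+1}=y^k-q-d,\qquad x^{k+1}-y^{k+1}+a^{k+1}=a-q-\Delta. \tag{3.1}$$

The subgradient inequalities at $x^k$ and $y^k$ read

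$$f(x^{k+1})-f(x^k)\ge-\langle a,2q+d\rangle,\qquad g(y^{k+1})-g(y^k)\ge-\langle a-q+b\Delta^{k-1},\Delta\rangle .$$

It follows that

$$\begin{aligned}\Psi_k-\Psi_{k+1}&\ge\|a+q\|^2-\|a\|^2-\|a-q-\Delta\|^2+\|a+d\|^2\\&\qquad-2\langle a,2q+d\rangle-2\langle a-q+b\Delta^{k-1},\Delta\rangle\\&=\|d\|^2-\|\Delta\|^2-2b\langle\Delta^{k-1},\Delta\rangle .\end{aligned}$$

By (2.5), $\Psi_1\le\|z^0-y^1\|^2\le4R^2$. By (2.4), $f(x^k)+g(y^k)\to0$, so $\liminf_k\Psi_k\ge-R^2$. Summation and the Cauchy–Schwarz inequality give

$$\sum_{k\ge1}\|d^k\|^2\le5R^2+(1+2b)\sum_{k\ge0}\|\Delta^k\|^2,$$

and (2.5) completes the proof. □

**Theorem 3.1.** *Let $\mu,\beta>0$, and let the starting point be arbitrary.*

1. *If $A$ and $B$ are maximal monotone and $A+B$ has a zero, then the sequence $y^k$ generated by (2.1) converges weakly to a zero of $A+B$.*
2. *If $f$ and $g$ are closed, proper and convex and (1.2) has a solution, then the sequence $(y^k,\lambda^{k+\frac12})$ generated by (1.3) converges weakly to a solution of (1.2).*

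*Proof.* In part 1, $T$ has a fixed point. Comparing with it in (2.3) shows that $\Delta^k\to0$. Put $\eta_k=\sup_{i\ge k}\|\Delta^i\|$, and choose $m_k\to\infty$ with $m_k\eta_k\to0$. By Lemma 3.1, $v^k$ converges weakly to a fixed point $(\bar y,\bar\lambda)$. The $y$-component of $v^k$ differs from $y^k$ by at most $m_k\eta_k$. Hence $y^k\rightharpoonup\bar y$, and $0\in(A+B)\bar y$.

In part 2, Lemma 3.2 allows us to take $\eta_k=\sup_{i\ge k}(\|\Delta^i\|+\|d^{i+1}\|)$ instead. Writing $m=m_k$, we obtain from (2.2)

$$\frac1m\sum_{i=k}^{k+m-1}a^{i+1}=\frac1m\sum_{i=k}^{k+m-1}\lambda^i+\frac{\lambda^{k+m}-\lambda^k-y^{k+m}+y^k}{2m}.$$

The right-hand side converges weakly to $\bar\lambda$. The left-hand side differs from $a^{k+1}$ by at most $m_k\eta_k$. Thus $a^{k+1}\rightharpoonup\bar\lambda$. □

## 4 Sublinear convergence rate

In this section we work with the model (1.1) under (1.2). The analysis is based on the two-step residual

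$$\varepsilon_k:=\|w^{k+2}-w^k\|_H .$$

We use the constants

$$C_b:=\sqrt{52+8/b},\qquad D_b:=\sqrt{(1+1/b)\,C_b}.$$

**Lemma 4.1.** *The sequence $\varepsilon_k$ is nonincreasing, and $\sum_{k\ge0}\varepsilon_k^2\le C_b^2R^2$. Consequently, $\varepsilon_{t-1}\le C_bR/\sqrt t$ for $t\ge1$, and $\varepsilon_t=o(t^{-1/2})$.*

*Proof.* Monotonicity follows from Lemma 2.1. By (2.1), $z^k+z^{k+1}=2(y^{k+1}+a^{k+1})$. Hence $z^{k+2}-z^k=2(\Delta^{k+1}+d^{k+1})$, and

$$\varepsilon_k^2=4\|\Delta^{k+1}+d^{k+1}\|^2+2b\|\Delta^k+\Delta^{k+1}\|^2. \tag{4.1}$$

By (2.5) and Lemma 3.2,

$$\sum_{k\ge0}\varepsilon_k^2\le(8+8b)\sum_{k\ge0}\|\Delta^k\|^2+8\sum_{k\ge1}\|d^k\|^2\le(52+8/b)R^2 .$$

The last two assertions hold for any nonincreasing nonnegative sequence satisfying this bound. □

The next lemma passes from two steps to one step. A square root is lost here, and Section 5 shows that the loss cannot be avoided.

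**Lemma 4.2.** *For $t\ge1$,*

$$b\|\Delta^{t-1}\|^2\le R\varepsilon_{t-1},\qquad\|d^t\|^2\le(1+1/b)R\varepsilon_{t-1}.$$

*Proof.* Let $u=w^t-w^{t-1}$ and $v=w^{t+1}-w^t$. Then $\|u\|_H\le2R$ and $\|u+v\|_H=\varepsilon_{t-1}$. Lemma 2.1, applied to the sequence and its shift by one step, gives

$$2b\|\Delta^t-\Delta^{t-1}\|^2\le\|u\|_H^2-\|v\|_H^2 .$$

Add (4.1) with $k=t-1$ and use the parallelogram law:

$$\begin{aligned}4\|\Delta^t+d^t\|^2+4b\|\Delta^t\|^2+4b\|\Delta^{t-1}\|^2&\le\|u\|_H^2-\|v\|_H^2+\|u+v\|_H^2\\&=2\langle u,u+v\rangle_H\le4R\varepsilon_{t-1}.\end{aligned}$$

This proves the first estimate. The second follows from $\|d^t\|^2\le(1+1/b)(\|\Delta^t+d^t\|^2+b\|\Delta^t\|^2)$. □

**Theorem 4.1.** *Let $f$ and $g$ be closed, proper and convex, let (1.2) hold, and let $\mu,\beta>0$. For the sequence generated by (1.3), put $\tilde x^t=\frac12(x^t+x^{t+1})$. The following statements hold for $t\ge1$.*

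1. *Without further assumptions,*
$$\|y^t-y^{t-1}\|\le\frac{D_bR}{t^{1/4}},\qquad\|\tilde x^t-y^t\|\le\frac{D_bR}{2t^{1/4}},\qquad0\le\mathcal L(\tilde x^t,y^t,\hat\lambda)-F^*\le\frac{C_bR^2}{2\mu\sqrt t}.$$
2. *If $f$ is $G$-Lipschitz on $\mathcal H$, then*
$$F(y^t)-F^*\le\frac{D_bGR}{t^{1/4}}+\frac{C_bR^2}{2\mu\sqrt t}.$$
*For each fixed instance and starting point, $F(y^t)-F^*=o(t^{-1/4})$.*
3. *If $f$ is $G$-Lipschitz on $\mathcal H$, then*
$$F\Big(\frac{y^t+y^{t+1}}2\Big)-F^*\le\frac{C_bR\,(G+R/\mu)}{2\sqrt t}.$$

*Proof.* By (3.1),

$$\tilde x^t-y^t=-\tfrac12d^t. \tag{4.2}$$

In the centered problem, convexity, nonnegativity and two applications of (2.4) give

$$f(\tilde x^t)+g(y^t)\le\tfrac14\big(\|w^{t-1}\|_H^2-\|w^{t+1}\|_H^2\big)\le\tfrac12R\varepsilon_{t-1}. \tag{4.3}$$

Part 1 follows from (4.2), (4.3) and Lemmas 4.1 and 4.2.

If $f$ is $G$-Lipschitz, then $\|\hat\lambda\|\le G$. In the original problem we therefore have, for all $x$ and $y$,

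$$F(y)\le\mathcal L(x,y,\hat\lambda)+2G\|x-y\|. \tag{4.4}$$

Taking $(x,y)=(\tilde x^t,y^t)$ proves the bound in part 2. Using $\varepsilon_t=o(t^{-1/2})$ in the same estimates proves the little-$o$ assertion.

For part 3, take $x=\frac12(\tilde x^t+\tilde x^{t+1})$ and $y=\frac12(y^t+y^{t+1})$. By (4.3), convexity and the monotonicity of $\varepsilon_k$, we have $\mathcal L(x,y,\hat\lambda)-F^*\le\frac12R\varepsilon_{t-1}$. By (4.2) and the monotonicity of $\partial f$,

$$\|x-y\|=\tfrac14\|a^{t+2}-a^t\|\le\tfrac14\|z^{t+1}-z^{t-1}\|\le\tfrac14\varepsilon_{t-1}.$$

Now apply (4.4) and Lemma 4.1. □

**Remark 4.1.** For general maximal monotone operators, no dimension-free bound on $\|y^t-y^{t-1}\|/R$ tends to zero. To see this, let $n=t+1$ and let $Z$ be the cyclic shift $e_i\mapsto e_{i+1}$ of $\mathbb R^n$. Let $A$ have the graph $\{(\frac12(z-Zz),\frac12(z+Zz)):z\in\mathbb R^n\}$, and let $B$ be the normal cone of the line $\mathbb Re_n$. Both operators are maximal monotone, and the origin is a fixed point of $T$. Start from $(y^0,\lambda^0)=(0,e_1)$, so that $R=1$. Then $(y^k,\lambda^k)=(0,e_{k+1})$ for $k<t$, whereas $y^t=-e_n/(1+b)$.

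## 5 Sharpness of the convergence rate

We now construct, for each large $t$, an instance with $F(y^t)-F^*$ of order $t^{-1/4}$. We prescribe the iterates first and then find functions that generate them. All constants in this section, including those in $O(\cdot)$, depend only on $b$.

Divide the coordinates of $\mathbb R^n$ into *free* and *pinned* ones, and let $V$ be the span of the free coordinates. A *trajectory* consists of vectors $(y^k,\lambda^k)$ for $0\le k\le t$ and $(x^k,a^k)$ for $1\le k\le t$. They are required to satisfy (2.2) and

$$y^k\in V,\qquad c^k=-\lambda^k-b(y^k-y^{k-1})\in V^\perp\qquad(1\le k\le t).$$

These conditions act on each coordinate separately. Hence a direct sum of trajectories is a trajectory. We call a trajectory *bounded* if all its vectors have norm $O(1)$, uniformly in $t$.

Let $J=\{*,1,\dots,t\}$ and $x^*=a^*=0$. Given real *values* $f_k$ with $f_*=0$, define the *slack*

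$$\sigma(j,k):=f_j-f_k-\langle a^k,x^j-x^k\rangle\qquad(j,k\in J).$$

In a direct sum we add the values, so the slacks add. *Scaling by $\chi$* means multiplying the vectors by $\chi$ and the values by $\chi^2$. It multiplies the slack by $\chi^2$.

The first lemma is the standard convex interpolation argument (see, e.g., [19]), with one extra piece that detects $y^t$.

**Lemma 5.1.** *Suppose that a trajectory has values with $\sigma\ge0$ on $J\times J$. Suppose also that $q\in\mathbb R^n$ satisfies $|\langle q,x^k\rangle|\le\eta$ for all $k\in J$. Let $G$ bound $\|q\|$ and all $\|a^k\|$ and $\|c^k\|$, and define*

$$f(x)=\max\Big\{\max_{k\in J}\big[f_k+\langle a^k,x-x^k\rangle\big],\ |\langle q,x\rangle|-\eta\Big\},\qquad g(y)=G\operatorname{dist}(y,V).$$

*Then $f$ and $g$ are convex, nonnegative and $G$-Lipschitz, and both vanish at the origin. The scheme (1.3), started at $(y^0,\lambda^0)$, generates the trajectory. Moreover, $F(y^t)-F^*\ge|\langle q,y^t\rangle|-\eta$.*

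*Proof.* The piece with $k=*$ is zero, so $f\ge0$. For $j\in J$ we have

$$f_j=\sigma(j,*)\ge0\ge|\langle q,x^j\rangle|-\eta .$$

Together with $\sigma\ge0$, this gives $f(x^j)=f_j$ and $a^j\in\partial f(x^j)$. In particular, $f(0)=0$ and $F^*=0$. Furthermore, $c^k\in\partial g(y^k)$, because $y^k\in V$, $c^k\in V^\perp$ and $\|c^k\|\le G$. Hence (2.1) holds, and (2.1) determines the iterates uniquely. The remaining assertions follow from the definitions. □

For a constant $K\ge2$ to be fixed in the next proof, put

$$m=\lceil K\sqrt t\,\rceil,\qquad k_0=t-m,\qquad\tau_k=\frac{\max\{k-k_0,0\}}m\quad(k\le t),\qquad\tau_*=0 .$$

We take $t$ so large that $t\ge3m$. The parameter $\tau_k$ is zero up to time $k_0$ and then grows linearly to $\tau_t=1$.

The instance is the direct sum of two trajectories. The first moves slowly and supplies positive slack. It is built from pairs of lines that meet at small angles, a familiar source of slow convergence for splitting methods [3, 7, 8]. We choose their phases so that they align shortly after time $t$.

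**Lemma 5.2.** *There are constants $K\ge2$ and $\gamma>0$ such that, for all sufficiently large $t$, some bounded trajectory in $\mathbb R^{2m}$ has values with*

$$\sigma(j,k)\ge\frac\gamma m(\tau_j-\tau_k)^2\qquad(j,k\in J).$$

*Proof. Step 1: one plane.* In $\mathbb R^2$, let the first coordinate be free and the second pinned. We seek a trajectory with $x^k$ on the line $\mathbb R(1,\theta)$ and $a^k$ orthogonal to that line. For complex $\zeta\ne0,1$, put

$$P=\tfrac12\Big(1+\zeta+\frac{b(\zeta-1)^2}\zeta\Big),\qquad Q=\tfrac12(1-\zeta)\Big(1+b+\frac b\zeta\Big),\qquad\Lambda=\frac{2\theta P}{1-\zeta}.$$

Take $y^k=\zeta^k(1,0)$ and $\lambda^k=\zeta^k(-b(1-\zeta^{-1}),\Lambda)$. The first coordinate of $c^k$ vanishes, and (2.2) gives

$$x^{k+1}=\zeta^kP\,(1,\theta),\qquad a^{k+1}=\zeta^k\big(Q,\tfrac12(1+\zeta)\Lambda\big).$$

The orthogonality condition is $Q+\frac12\theta(1+\zeta)\Lambda=0$. For $\zeta$ near $1$, it is equivalent to

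$$(\zeta-1)^2h(\zeta)=-\theta^2,\qquad h(\zeta):=\frac{1+b+b/\zeta}{2(1+\zeta)P}.$$

Since $h(1)=(1+2b)/4>0$, the function $(\zeta-1)\sqrt{h(\zeta)}$ is analytic and invertible near $1$. For small $\omega>0$ and $\theta=\omega\sqrt{h(1)}$, we therefore obtain a root

$$\zeta(\omega)=\exp\big(\mathrm i\omega+O(\omega^2)\big),\qquad\text{with }P=1+O(\omega)\text{ and }\Lambda=O(1).$$

Multiply this complex solution by $m^{-1/2}\zeta^{1-t-m}/P$ and take real parts. This gives a real trajectory of the required kind. The first coordinate of its $x^k$ is $m^{-1/2}\operatorname{Re}\zeta^{k-t-m}$.

*Step 2: $m$ planes.* For $l=1,\dots,m$, let $u_l=(l-\frac12)/m$ and $\zeta_l=\zeta(u_l/m)$. Take the direct sum of the corresponding trajectories, and mark its vectors with a bar. Let $U$ be the direct sum of the $m$ lines, so that $\bar x^k\in U$ and $\bar a^k\in U^\perp$.

Let $p$ be the unit vector whose free coordinates equal $m^{-1/2}$ and whose pinned coordinates vanish. Put

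$$\bar s_k=\langle p,\bar x^k\rangle=\frac1m\sum_{l=1}^m\operatorname{Re}\zeta_l^{k-t-m},\qquad\nu_k=\frac{t+m-k}m .$$

For $0\le k\le t$ we have $\nu_k\ge1$, $\nu_k/m\le2/K^2\le\frac12$, and

$$\zeta_l^{k-t-m}=\exp\big(-\mathrm iu_l\nu_k+O(\nu_k/m)\big). \tag{5.1}$$

Each plane thus contributes vectors of norm $O(m^{-1/2})$, and the direct sum is bounded. The identity

$$\frac1m\sum_{l=1}^m\cos(u_l\nu)=\frac{\sin\nu}{2m\sin(\nu/(2m))}$$

now gives

$$\bar s_k=\frac{\sin\nu_k}{\nu_k}+O(K^{-2}),$$

with an implied constant independent of $K$. We have $\nu_{k_0}=2$ and $\frac12\sin2>0.45$, while $\sin\nu/\nu\le\frac13$ for $\nu\ge3$. We can therefore fix $K$ so that $\bar s_{k_0}>0$, and $\bar s_k<\bar s_{k_0}$ whenever $\nu_k\ge3$.

For $k<t$ with $\nu_k\le3$, (5.1) gives

$$m(\bar s_{k+1}-\bar s_k)=\frac1m\sum_{l=1}^mu_l\sin(u_l\nu_k)+O(1/m).$$

All terms of the sum are nonnegative, and their mean is at most $\frac12$. At least half of them have $u_l\ge\frac12$, and each of these is at least $\frac12\sin3>0.07$. For large $t$ we conclude that

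$$\frac{0.03}m\le\bar s_{k+1}-\bar s_k\le\frac{0.6}m\qquad(k<t,\ \nu_k\le3). \tag{5.2}$$

Combining the two ranges of $\nu_k$, we obtain $\bar s_k\le\bar s_{k_0}$ for all $1\le k\le k_0$.

*Step 3: a small force.* Let $\phi_k=\kappa\tau_k/m$, where $\kappa\in(0,1]$ will be fixed below. Starting from $\bar w^0$, run (2.1) with $B$ equal to the normal cone of $V$. In the step that produces $x^k$, let $A$ be the normal cone of $U$ plus the constant vector $\phi_kp$. We obtain a trajectory with

$$x^k=\Pi_U(z^{k-1}-\phi_kp),\qquad a^k-\phi_kp\in U^\perp, \tag{5.3}$$

where $\Pi_U$ is the orthogonal projection onto $U$.

Each step is linear in $(w^{k-1},\phi_k)$, so

$$w^k=T_0w^{k-1}+\phi_kv .$$

Here $T_0$ is linear and, by Lemma 2.1, nonexpansive. The vector $v$ is obtained from $p$ by projections and fixed linear combinations, so $\|v\|_H=O(1)$. Also $\bar w^k=T_0\bar w^{k-1}$.

The difference $E^k=w^k-\bar w^k$ vanishes for $k\le k_0$ and satisfies

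$$\|E^k-E^{k-1}\|_H\le\|E^{k-1}-E^{k-2}\|_H+(\phi_k-\phi_{k-1})\|v\|_H .$$

Hence $\|E^k-E^{k-1}\|_H\le\phi_k\|v\|_H=O(\kappa/m)$ and $\|E^k\|_H=O(\kappa)$. In particular, the new trajectory is bounded.

Put $s_k=\langle p,x^k\rangle$ for $k\in J$. By (5.3), $s_k=\bar s_k$ for $1\le k\le k_0$, and the increments of $s_k-\bar s_k$ are $O(\kappa/m)$. In view of (5.2), we can fix $\kappa$ so that

$$\frac1{50m}\le s_{k+1}-s_k\le\frac1m\qquad(k_0\le k<t). \tag{5.4}$$

*Step 4: the values.* Define a $C^1$ function $\psi:\mathbb R\to\mathbb R$ as follows. It vanishes on $(-\infty,s_{k_0}]$. Its derivative interpolates the points $(s_k,\phi_k)$, $k_0\le k\le t$, linearly, and is constant to the right of $s_t$. Then $\psi$ is convex. By (5.4), $\psi''\ge\kappa/m$ almost everywhere on $[s_{k_0},s_t]$.

Since $s_*=0<s_{k_0}$ and $s_k\le s_{k_0}$ for $k\le k_0$, we have $\psi'(s_k)=\phi_k$ for every $k\in J$. Set $f_k=\psi(s_k)$ and $s_k^+=\max\{s_k,s_{k_0}\}$. By (5.3),

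$$\begin{aligned}\sigma(j,k)&=\psi(s_j)-\psi(s_k)-\psi'(s_k)(s_j-s_k)\\&=\int_{s_k}^{s_j}(s_j-s)\psi''(s)\,ds\ \ge\ \frac\kappa{2m}(s_j^+-s_k^+)^2 .\end{aligned}$$

By (5.4), $|s_j^+-s_k^+|\ge|\tau_j-\tau_k|/50$. The lemma follows with $\gamma=\kappa/5000$. □

The second trajectory alternates in sign and carries the large error. Its slack can be negative, but only by an amount that the first trajectory can absorb.

**Lemma 5.3.** *There are a bounded trajectory in $\mathbb R^3$, values $f_k$, and a vector $q$ with $\|q\|=O(1)$ such that, for all $j,k\in J$,*

$$\sigma(j,k)\ge-\frac3{2m}(\tau_j-\tau_k)^2,\qquad|\langle q,x^k\rangle|=O(m^{-3/2}),\qquad|\langle q,y^t\rangle|=m^{-1/2}.$$

*Proof.* Call $(j,k)$ a *like pair* if $j$ and $k$ are integers of the same parity.

*The first coordinate* is pinned. Let

$$x^k=(-1)^k(2-\tau_k^2),\qquad a^k=(-1)^k\frac{\tau_k}m,\qquad y^k=0,\qquad\lambda^k=a^k-x^k,$$

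where the formulas with $k=0$ serve to define $\lambda^0$. The two equations in (2.1) reduce to $\tau_{k+1}^2-\tau_k^2=(\tau_k+\tau_{k+1})/m$, which holds by the definition of $\tau_k$.

Take $f_k=-2\tau_k^3/(3m)$. For a like pair, the slack $\sigma_1$ satisfies

$$m\sigma_1(j,k)=-\tfrac13(\tau_j-\tau_k)^2(2\tau_j+\tau_k)\ge-(\tau_j-\tau_k)^2. \tag{5.5}$$

The same formula holds if $k=*$. If $j=*$, it gains the term $2\tau_k$. If $j$ and $k$ have opposite parity, it gains the term $2\tau_k(2-\tau_j^2)\ge2\tau_k$. Thus every pair that is not a like pair satisfies

$$m\sigma_1(j,k)\ge-(\tau_j-\tau_k)^2+2\tau_k. \tag{5.6}$$

*The second coordinate* is pinned. Let $x^k=-\lambda^k=2(-1)^k$, $a^k=y^k=0$ and $f_k=0$. Its slack is zero.

*The third coordinate* is free. Let $\pi_k=\tau_k^2/\sqrt m$ for $-1\le k\le t$, and set

$$y^k=(-1)^k\pi_k,\qquad\lambda^k=-b(y^k-y^{k-1}).$$

By (2.2), $x^k=(-1)^k\xi_k$ and $a^k=(-1)^k\alpha_k$, where

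$$\begin{aligned}\xi_k&=\tfrac12(\pi_k-\pi_{k-1})+\tfrac b2(\pi_k+2\pi_{k-1}+\pi_{k-2}),\\\alpha_k&=-\tfrac12(\pi_k+\pi_{k-1})-\tfrac b2(\pi_k-\pi_{k-2}).\end{aligned}$$

Both sequences vanish for $k\le k_0$. Since $0\le\pi_k-\pi_{k-1}\le2m^{-3/2}$, their increments are $O(m^{-3/2})$, and

$$\xi_k=2b\pi_k+O(m^{-3/2}). \tag{5.7}$$

Interpolate $\xi_k$ and $\alpha_k$ linearly at the nodes $\tau_k$, $k_0\le k\le t$, and extend the results to odd functions $\xi,\alpha$ on $[-1,1]$. Their Lipschitz constants are $O(m^{-1/2})$. With $r_k=(-1)^k\tau_k$ and $r_*=0$, we have $x^k=\xi(r_k)$ and $a^k=\alpha(r_k)$ for all $k\in J$.

Take $f_k=\int_0^{r_k}\alpha(r)\xi'(r)\,dr$. For some constant $C_1>0$, the slack satisfies

$$\sigma_3(j,k)=\int_{r_k}^{r_j}\big(\alpha(r)-\alpha(r_k)\big)\xi'(r)\,dr\ge-\frac{C_1}m(r_j-r_k)^2 .$$

For a like pair, $(r_j-r_k)^2=(\tau_j-\tau_k)^2$. For any other pair,

$$(r_j-r_k)^2=(\tau_j+\tau_k)^2\le(\tau_j-\tau_k)^2+4\tau_k .$$

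Scale the third coordinate by $\chi=(2C_1)^{-1/2}$, and add its slack to (5.5) or (5.6). The terms in $\tau_k$ cancel, and we obtain the asserted bound on $\sigma$.

Finally, let $q=(2b/\sqrt m,\,-2b/\sqrt m,\,1/\chi)$. By (5.7),

$$\langle q,x^k\rangle=(-1)^k(\xi_k-2b\pi_k)=O(m^{-3/2})\qquad(1\le k\le t),$$

whereas $|\langle q,y^t\rangle|=\pi_t=m^{-1/2}$. □

**Theorem 5.1.** *Let $\mu,\beta>0$. There are constants $c_0>0$ and $t_0$, depending only on $\beta\mu$, with the following property. For every $t\ge t_0$ there exist $n=O(\sqrt t)$, convex $(1/\mu)$-Lipschitz functions $f,g:\mathbb R^n\to[0,\infty)$ that vanish at the origin, and a starting point with $R\le1$ relative to the saddle point $(0,0,0)$, such that the scheme (1.3) satisfies*

$$F(y^t)-F^*\ge\frac{c_0}{\mu\,t^{1/4}}.$$

*Proof.* Let $\mu=1$. Scale the trajectory of Lemma 5.3 by $\sqrt{2\gamma/3}$, and form its direct sum with the trajectory of Lemma 5.2. The result is a bounded trajectory in $\mathbb R^{2m+3}$ with nonnegative slack. Extend $q$ by zeros. For large $t$, Lemma 5.1 provides an instance with

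$$F(y^t)-F^*\ge\sqrt{2\gamma/3}\,\big(m^{-1/2}-O(m^{-3/2})\big).$$

The right-hand side is at least a positive constant times $t^{-1/4}$.

The Lipschitz constants and $R$ are bounded by a constant $M$. Replace $f$ and $g$ by $M^{-2}f(M\,\cdot)$ and $M^{-2}g(M\,\cdot)$, and divide the starting point by $M$. This divides the iterates by $M$ and the error by $M^2$. The Lipschitz constants and $R$ are now at most $1$. For general $\mu$, divide the functions and the multipliers by $\mu$. □

Theorems 4.1 and 5.1 show that, for fixed $\beta\mu$, the worst-case error over all dimensions, all $(1/\mu)$-Lipschitz convex pairs and all starting points with $R\le1$ is $\Theta(\mu^{-1}t^{-1/4})$. We close with two variants. The first concerns the smooth setting of [11]. The second shows that the little-$o$ assertion of Theorem 4.1 cannot be strengthened in Hilbert space.

**Corollary 5.1.** *Let $\mu,\beta>0$.*

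1. *Theorem 5.1 remains true, with $c_0/2$ in place of $c_0$, if $g$ is also required to have a Lipschitz continuous gradient. The Lipschitz constant of the gradient may depend on $t$.*
2. *For every positive sequence $\rho_t\to0$, there are Lipschitz convex functions on $\ell^2$ with a saddle point, and a starting point, such that $F(y^t)-F^*\ge\rho_t\,t^{-1/4}$ for infinitely many $t$.*

*Proof.* For part 1, replace $g$ by its Moreau envelope. The envelope is nonnegative and $(1/\mu)$-Lipschitz, vanishes at the origin, and has a Lipschitz continuous gradient. It converges to $g$ uniformly as its parameter tends to zero. The subproblems in (1.3) are strongly convex, so by induction the first $t$ iterates converge to the original ones. The objective error at time $t$ converges as well.

For part 2, choose $t_0\le t_1<t_2<\cdots$ with $\rho_{t_i}\le4^{-i}c_0/\mu$ for $i\ge1$. Let $f^{(i)},g^{(i)}$ be the functions of Theorem 5.1 for $t=t_i$. On the Hilbert sum of the corresponding spaces, define

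$$f(x)=\sum_{i\ge1}4^{-i}f^{(i)}(2^ix_i),\qquad g(y)=\sum_{i\ge1}4^{-i}g^{(i)}(2^iy_i).$$

These functions are Lipschitz continuous by the Cauchy–Schwarz inequality. They are nonnegative and vanish at the origin. Start block $i$ at $2^{-i}$ times its original starting point. The scheme acts on the blocks separately, and block $i$ contributes at least $4^{-i}c_0\mu^{-1}t_i^{-1/4}$ to $F(y^{t_i})$. □

## 6 Conclusion

The moving proximal center of [11] removes the need for smoothness. Whenever a saddle point exists, $y^k$ and the intermediate multiplier converge weakly, and the convergence of $y^k$ extends to maximal monotone operators. For Lipschitz continuous $f$ and fixed parameters, the dimension-free worst-case order of the last-iterate error is exactly $t^{-1/4}$. Averaging two consecutive iterates improves the bound to $O(t^{-1/2})$.

Our lower bound uses a dimension that grows with $t$, and we have not optimized the dependence of the constants on $\beta\mu$. The exact rate in a fixed dimension, and the behavior of the scheme when $\beta$ tends to zero along the iterations, are left open.
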